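# An Interior Point Method with O(n) Simplex Operations per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Splitting preconditioner lets an Interior Point Method work with a factorized base, as the simplex method does. The known bounds on the total work of such methods either depend on the constraint matrix or grow faster than the number of variables. This study gives a deterministic method that has neither drawback. Each iteration uses a constant number of simplex operations (solves with the base, products with the constraint matrix, pivots) and $O(n)$ further arithmetic. Only $O(n)$ numbers are stored besides the data and the factorized base. Consider a problem with $m$ rows and $n$ columns, given with a base and a strictly feasible primal-dual point of gap $G_0$ and centrality measure $\psi_0$. In exact arithmetic, the gap is reduced to $\varepsilon$ in $O(n\ln(2G_0/\varepsilon)+\psi_0+m\ln m)$ iterations, including the choice of all later bases. A solvable integer problem whose subdeterminants are at most $\Gamma\ge n$ is solved exactly, from any base, with $O(n\ln\Gamma)$ simplex operations on numbers of $O(\ln\Gamma)$ bits. Conversely, every deterministic method that accesses the matrix only through these operations needs, in the worst case, $\min\{m,n-m\}-4$ of them to halve the gap.

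**Keywords:** Interior Point Method, Splitting preconditioner, simplex operations, potential reduction.

## 1 INTRODUCTION

The two classical methods of Linear Programming (LP) have complementary strengths. An iteration of the revised simplex method needs only a factorized base. The number of iterations is usually a small multiple of the dimensions [5], but it can be exponential [11]. The Interior Point Method (IPM) has a polynomial bound [9], but each iteration solves a Normal Equations System (NES), whose Cholesky factor may be much denser than the factors of a base.

The Splitting Preconditioner (SP) of Oliveira and Sorensen [19] connects the two methods: the NES is solved by the Conjugate Gradient Method (CGM), preconditioned with a scaled base. Monteiro, O'Neal and Tsuchiya [16] bounded the resulting condition number independently of the iterate. Heredia, Castro and Oliveira [7] extended this bound to an ordering that favors sparse columns. They use the SP in the second phase of a hybrid scheme, and decide heuristically when to enter that phase and when to replace the base.

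Both bounds involve $\|B^{-1}A\|$, where $A$ is the constraint matrix and $B$ is the base, and this norm can be exponentially large. Schork and Gondzio [20] avoid it by pivoting towards a base of maximum volume. Inexact directions computed through a base also appear in [1, 6, 21].

The purpose common to these works is to solve an LP problem with the guarantee of the IPM and the linear algebra of the simplex method. It is therefore natural to ask how many simplex operations the *whole* solution requires, counting inner iterations and changes of base. Let $A$ be $m\times n$ with $n=O(m)$, and allow $O(n)$ numbers of additional storage. A short-step IPM with the CGM run to termination uses $O(n^{3/2})$ operations per bit of accuracy. I know of no better published bound that is independent of the data and includes the cost of the bases.

This study proves the bound $O(n)$ per bit, after an additive initial term (Theorem 4.1). This is the order of the iteration bound of Karmarkar's method [9], with each projection replaced by the work of a few simplex iterations. The proof rests on three observations.

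1. Subtracting the log-determinant of the SP from the primal-dual potential puts pivots and moves of the iterate on one scale of progress.
2. Every base, however ill conditioned, gives a descent direction whose slope does not depend on the entries of $B^{-1}A$.
3. Either a predictor-corrector step lowers the potential by a constant, or one identifiable row or column of the tableau contains a pivot that does so.

No NES is solved, and the condition number of the SP is never bounded.

The primal-dual potential is that of Tanabe, Todd and Ye, see [23]. The corrector is an extragradient step [13], analysed with Bregman distances as in [17]. Pivots that increase the volume are used in [2, 12, 20]. Extracting progress from a failed smoothness test is an idea used for matrix games in [8]. The contributions here are the joint potential, the use of the identity in Proposition 4.1, the test in Proposition 4.3, and the resulting bounds.

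The method is not a pivot rule for the simplex method, since its iterates are interior and its bases need not be feasible. In this it differs from the randomized polynomial simplex algorithm of [10]. It also does not improve the bounds for dense problems obtained with fast matrix multiplication [4, 25], which store dense matrices.

## 2 SEARCH DIRECTIONS AND SIMPLEX OPERATIONS

The problems studied are

$$(\mathrm P)\begin{cases}\min & c^Tx\\ \text{s.t.} & Ax=b,\ x\ge0,\end{cases}\qquad\text{and}\qquad(\mathrm D)\begin{cases}\max & b^Ty\\ \text{s.t.} & A^Ty+z=c,\ z\ge0,\end{cases}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Upper bounds on variables can be written as additional rows. The vector of ones is denoted by $e$.

Let $\mathscr F$ be the affine space of pairs $p=(x,z)$ such that $Ax=b$ and $A^Ty+z=c$ for some $y$. A point of $\mathscr F$ is *interior* if $x,z>0$. The gap

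$$G(p)=x^Tz=c^Tx-b^Ty \tag{2.1}$$

is an affine function on $\mathscr F$.

An interior starting point $p^0=(x^0,z^0)$ is given. Its gap and its centrality measure are

$$G_0=G(p^0),\qquad \psi_0=n\ln(G_0/n)-\sum_{j=1}^n\ln(x_j^0z_j^0)\ge0 .$$

On the central path $\psi_0=0$. Every $p\in\mathscr F$ satisfies $(x-x^0)^T(z-z^0)=0$, that is,

$$x^Tz^0+z^Tx^0=G(p)+G_0 . \tag{2.2}$$

A *base* is a set $\mathscr B$ of $m$ indexes such that $B=A_{\mathscr B}$ is nonsingular. Let $\mathscr N$ be its complement, $N=A_{\mathscr N}$ and $T=B^{-1}N$. The difference $(\Delta x,\Delta z)$ of two points of $\mathscr F$ satisfies

$$\Delta x_{\mathscr B}=-T\Delta x_{\mathscr N},\qquad \Delta z_{\mathscr N}=T^T\Delta z_{\mathscr B}. \tag{2.3}$$

The *free components* $(x_{\mathscr N},z_{\mathscr B})$ can be chosen arbitrarily, and they determine a unique point of $\mathscr F$.

A **simplex operation** is one of the following:

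(i) solving a system with $B$ or $B^T$, where $B$ is the current base;

(ii) multiplying a vector by $A$ or $A^T$;

(iii) a pivot, that is, replacing one column of the current base.

An iteration of the revised simplex method consists of a constant number of these operations and $O(n)$ arithmetic. A row or a column of $T$ costs at most two operations. Recovering a point from its free components costs four.

## 3 THE SPLITTING PRECONDITIONER AND ITS DETERMINANT

### 3.1 Effect of a pivot

At an interior point let $\theta_j=x_j/z_j$ and $\Theta=\operatorname{diag}(\theta_j)$. The matrix of the NES is $A\Theta A^T$, and the SP is $P=B\Theta_{\mathscr B}^{1/2}$. One has

$$P^{-1}A\Theta A^TP^{-T}=I+WW^T,\qquad W=\Theta_{\mathscr B}^{-1/2}\,T\,\Theta_{\mathscr N}^{1/2}.$$

The rows of $W$ are indexed by $\mathscr B$ and its columns by $\mathscr N$. Suppose that $W_{ij}\ne0$ and that $j\in\mathscr N$ replaces $i\in\mathscr B$. By Cramer's rule, the new preconditioner $P'$ satisfies

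$$|\det P'|=|W_{ij}|\,|\det P| . \tag{3.1}$$

### 3.2 Initial base

Define

$$V(\mathscr B)=\frac{|\det B|}{\prod_{i\in\mathscr B}z_i^0},\qquad V^*=\max_{\mathscr B}V(\mathscr B).$$

The following standard sweep, compare [2], removes the dependence on the base supplied with the problem.

**Lemma 3.1.** *From any base, $O(m)$ simplex operations and $O(mn)$ arithmetic give a base $\mathscr B_0$ with $V(\mathscr B_0)\ge m^{-m/2}V^*$.*

**Proof.** Let $\bar A$ have columns $A_j/z^0_j$, so that $V(\mathscr B)=|\det\bar A_{\mathscr B}|$. For $k=1,\dots,m$, compute row $k$ of $\bar A_{\mathscr B}^{-1}\bar A$. Place in position $k$ of the base a column whose entry in this row has the largest absolute value.

Let $R_k$ be row $k$ just after this exchange. Its entries lie in $[-1,1]$. It equals $1$ at the column in position $k$ and $0$ at the columns in earlier positions, which are never changed again.

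The matrix $R$ with rows $R_k$ equals $C\bar A$ for some square matrix $C$, and $R_{\mathscr B_0}$ is unit triangular. Hence $|\det C|\,V(\mathscr B_0)=1$. For any base, Hadamard's inequality gives $|\det C|\,V(\mathscr B)=|\det R_{\mathscr B}|\le m^{m/2}$. □

## 4 NEW PROPOSALS

### 4.1 A potential function that includes the preconditioner

For an interior point and a base, define

$$\Psi(p,\mathscr B)=3n\ln G(p)-\sum_{j=1}^n\ln(x_jz_j)-\ln|\det P| . \tag{4.1}$$

Put $(\alpha_j,\beta_j)=(\tfrac32,\tfrac12)$ for $j\in\mathscr B$ and $(\alpha_j,\beta_j)=(1,1)$ for $j\in\mathscr N$. Then

$$\Psi=3n\ln G(p)+f(p)-\ln|\det B|,\qquad f(p)=-\sum_{j=1}^n(\alpha_j\ln x_j+\beta_j\ln z_j). \tag{4.2}$$

All weights are positive, so $f$ is convex. The next lemma shows that $\Psi$ can fall far only if the gap falls. Write $\Psi_0=\Psi(p^0,\mathscr B_0)$ and $\ln^+t=\max\{\ln t,0\}$.

**Lemma 4.1.** *Let $E=\frac32\psi_0+\frac72n+\frac m2\ln m$. For every base and every interior point with gap $G$,*

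$$\Psi_0-\Psi(p,\mathscr B)\le \tfrac52n\ln^+(G_0/G)-\tfrac32n\ln^+(G/G_0)+E .$$

**Proof.** Let $\pi_j=x_jz_j$. Since $|\det P|=V(\mathscr B)\prod_{i\in\mathscr B}x_iz_i^0\,\pi_i^{-1/2}$,

$$\Psi=3n\ln G-\sum_{j=1}^n\beta_j\ln\pi_j-\sum_{i\in\mathscr B}\ln(x_iz^0_i)-\ln V(\mathscr B). \tag{4.3}$$

Let $H=\max\{G,G_0\}$. From $\ln t\le t$ and (2.2),

$$\sum_j\beta_j\ln\frac{n\pi_j}{G}\le n,\qquad \sum_{i\in\mathscr B}\ln\frac{nx_iz_i^0}{H}\le 2n .$$

As $\sum_j\beta_j=n-m/2$, it follows that

$$\Psi\ge 3n\ln G-\Big(n-\frac m2\Big)\ln\frac Gn-m\ln\frac Hn-3n-\ln V^* .$$

At the starting point put $\rho_j=nx_j^0z_j^0/G_0$. Then $-\sum_j\ln\rho_j=\psi_0$, and

$$-\sum_{i\in\mathscr B_0}\ln\rho_i=\psi_0+\sum_{j\notin\mathscr B_0}\ln\rho_j\le\psi_0+n .$$

Thus (4.3) and Lemma 3.1 give

$$\Psi_0\le 3n\ln G_0-\Big(n+\frac m2\Big)\ln\frac{G_0}n+\frac32\psi_0+\frac n2+\frac m2\ln m-\ln V^* .$$

Subtracting,

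$$\Psi_0-\Psi\le\Big(2n+\frac m2\Big)\ln\frac{G_0}{G}+m\ln\frac H{G_0}+E .$$

The claim follows from $m\le n$, considering the cases $G\le G_0$ and $G>G_0$. □

### 4.2 Search direction given by an arbitrary base

Fix a base and a number $\mu>0$. For an interior point $p$, let $t(p)=(\hat x,\hat z)$ be the point of $\mathscr F$ with free components

$$\hat x_j=\frac{\mu}{z_j}\quad(j\in\mathscr N),\qquad \hat z_i=\frac{3\mu}{2x_i}\quad(i\in\mathscr B). \tag{4.4}$$

Its other components may be negative and arbitrarily large. For $\mu=0$ it would be the primal-dual basic solution of the simplex method.

Let $F=G/\mu+f$, and denote by $F'(p)d$ the derivative of $F$ at $p$ along a direction $d$ parallel to $\mathscr F$.

**Proposition 4.1.** *For every base, every $\mu>0$ and every interior point $p$,*

$$F'(p)\,\big(t(p)-p\big)=2n-\frac{G(p)}\mu-\sum_{j=1}^n\frac{\alpha_j\beta_j\,\mu}{x_jz_j}. \tag{4.5}$$

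**Proof.** By (2.1) and $\alpha_j+\beta_j=2$, the left-hand side equals

$$2n-\frac{G(p)}\mu+\sum_{j=1}^n\Big(\frac{\hat x_j\hat z_j}{\mu}-\alpha_j\frac{\hat x_j}{x_j}-\beta_j\frac{\hat z_j}{z_j}\Big).$$

By (4.4), for every $j$,

$$\Big(\hat x_j-\frac{\beta_j\mu}{z_j}\Big)\Big(\hat z_j-\frac{\alpha_j\mu}{x_j}\Big)=0 .$$

Expanding this product shows that the $j$-th summand is $-\alpha_j\beta_j\mu/(x_jz_j)$. □

The slope (4.5) does not involve $T$. The quality of the base affects only the length of the step that can be taken.

At the current iterate $p$, define

$$\mu=\frac{G(p)}{3n},\qquad \sigma=\sum_{j=1}^n\frac{\mu}{x_jz_j},\qquad \|(\Delta x,\Delta z)\|_p^2=\sum_{j=1}^n\Big(\frac{\Delta x_j^2}{x_j^2}+\frac{\Delta z_j^2}{z_j^2}\Big).$$

The Cauchy–Schwarz inequality gives $\sigma\ge n/3\ge2/3$.

The *predictor direction* is $d=t(p)-p$. By (4.5), $F'(p)d\le-n$. On the other hand,

$$|F'(p)d|\le\sum_j\Big(\frac{2x_jz_j}{\mu}+2\Big)\|d\|_p=8n\|d\|_p ,$$

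so $\|d\|_p\ge1/8$. Choose a power of two $h$ with

$$\frac1{50}\le h\max\{\sigma,\|d\|_p\}\le\frac1{20}. \tag{4.6}$$

With the same $\mu$, define the trial point, the *corrector direction* and the new point by

$$\tilde p=p+hd,\qquad \tilde d=t(\tilde p)-\tilde p,\qquad p^+=p+h\tilde d . \tag{4.7}$$

Each component of $\tilde p$ differs from that of $p$ by a relative amount of at most $1/20$. In particular $\tilde p$ is interior.

**Proposition 4.2.** *If $\|\tilde d-d\|_p\le\frac14\|d\|_p$, then $p^+$ is interior and*

$$\Psi(p^+,\mathscr B)\le\Psi(p,\mathscr B)-\gamma,\qquad\text{where }\gamma=1/15000 .$$

**Proof.** Since $h\|\tilde d\|_p\le1/16$, the components of $p^+$ differ from those of $p$ by a relative amount of at most $1/16$. Hence $p^+$ is interior.

By concavity of the logarithm and the choice of $\mu$,

$$\Psi(p^+,\mathscr B)-\Psi(p,\mathscr B)\le F(p^+)-F(p).$$

Let $D(q)=f(q)-f(\tilde p)-f'(\tilde p)(q-\tilde p)$. As $G$ is affine on $\mathscr F$,

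$$F(p^+)-F(p)=hF'(\tilde p)\tilde d+D(p^+)-D(p). \tag{4.8}$$

Apply Proposition 4.1 at $\tilde p$, and use $\alpha_j\beta_j\ge3/4$:

$$F'(\tilde p)\tilde d\le 2n-3n\Big(\frac{19}{20}\Big)^2-\frac34\Big(\frac{20}{21}\Big)^2\sigma\le-\frac23\sigma .$$

The weights of $f$ lie in $[\frac12,\frac32]$. Also $p^+-\tilde p=h(\tilde d-d)$ and $p-\tilde p=-hd$. Taylor's formula therefore gives

$$D(p^+)\le\frac34\Big(\frac{16}{15}\Big)^2h^2\|\tilde d-d\|_p^2\le\frac{4}{75}h^2\|d\|_p^2,
\qquad
D(p)\ge\frac14\Big(\frac{20}{21}\Big)^2h^2\|d\|_p^2 .$$

Since $\frac{100}{441}-\frac4{75}>\frac16$, the right-hand side of (4.8) is at most

$$-\tfrac23h\sigma-\tfrac16h^2\|d\|_p^2 .$$

By (4.6), one of $h\sigma$ and $h\|d\|_p$ is at least $1/50$. In both cases this expression is at most $-\gamma$. □

### 4.3 Criterion for changing the base

A search of the whole matrix $W$ for a large entry would be too expensive. The next proposition shows that one row and one column are enough.

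Let $w=(w^x,w^z)=t(\tilde p)-t(p)$, and choose

$$i^*\in\operatorname*{arg\,max}_{i\in\mathscr B}\ (w^x_i)^2/\theta_i,\qquad j^*\in\operatorname*{arg\,max}_{j\in\mathscr N}\ (w^z_j)^2\,\theta_j . \tag{4.9}$$

Here $\Theta$ and $W$ are evaluated at $p$.

**Proposition 4.3.** *If all entries in row $i^*$ and in column $j^*$ of $W$ have absolute value at most $2$, then $\|\tilde d-d\|_p\le0.24\,\|d\|_p$.*

**Proof.** Define

$$\xi=(\mu\Theta)^{-1/2}w^x,\qquad \zeta=(\Theta/\mu)^{1/2}w^z,\qquad u_j=\sqrt{\frac{\mu}{x_jz_j}} .$$

Then $w^x_j/x_j=u_j\xi_j$, $\;w_j^z/z_j=u_j\zeta_j$ and $\sum_ju_j^2=\sigma$. Hence

$$\|w\|_p^2\le\sigma\big(\|\xi\|_\infty^2+\|\zeta\|_\infty^2\big). \tag{4.10}$$

By (2.3), $\xi_{\mathscr B}=-W\xi_{\mathscr N}$ and $\zeta_{\mathscr N}=W^T\zeta_{\mathscr B}$. By (4.9), $\|\xi_{\mathscr B}\|_\infty=|\xi_{i^*}|$ and $\|\zeta_{\mathscr N}\|_\infty=|\zeta_{j^*}|$. The hypothesis thus implies

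$$\|\xi\|_\infty\le2\|\xi_{\mathscr N}\|_1,\qquad\|\zeta\|_\infty\le2\|\zeta_{\mathscr B}\|_1 . \tag{4.11}$$

The free components of $w$ are given by (4.4). Writing $d=(d^x,d^z)$, they yield

$$|\xi_j|\le\frac{20}{19}\,h\,u_j\frac{|d^z_j|}{z_j}\quad(j\in\mathscr N),\qquad
|\zeta_i|\le\frac{30}{19}\,h\,u_i\frac{|d^x_i|}{x_i}\quad(i\in\mathscr B).$$

By the Cauchy–Schwarz inequality,

$$\|\xi_{\mathscr N}\|_1^2+\|\zeta_{\mathscr B}\|_1^2\le\Big(\frac{30}{19}\Big)^2h^2\sigma\,\|d\|_p^2 .$$

Combining this with (4.10), (4.11) and (4.6),

$$\|w\|_p\le\frac{60}{19}\,h\sigma\,\|d\|_p\le\frac3{19}\|d\|_p .$$

Finally, $\tilde d-d=w-hd$ and $h\le1/(20\sigma)\le3/40$. The claim follows from $\frac3{19}+\frac3{40}<0.24$. □

### 4.4 The method and its complexity

---

**Algorithm 1:** Potential reduction with the Splitting preconditioner

**input:** The data $A,b,c$, an interior point $p^0$, a base, and a tolerance $0<\varepsilon\le G_0$.

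**output:** An interior point with gap at most $\varepsilon$.

1. Set $p=p^0$. Compute $\mathscr B=\mathscr B_0$ as in Lemma 3.1.
2. **while** $G(p)>\varepsilon$ **do**
   - Compute $\mu$, $\sigma$, $d$, $h$, $\tilde p$ and $\tilde d$ as in Section 4.2.
   - Compute row $i^*$ and column $j^*$ of $W$, with the indexes (4.9).
   - **if** one of these entries satisfies $|W_{ij}|>2$ **then** replace $i$ by $j$ in $\mathscr B$;
   - **else** set $p=p+h\tilde d$.
3. **return** $p$.

---

Square roots are not needed, because all comparisons can be made between squares.

**Theorem 4.1.** *For any problem, interior point and base as in Section 2, Algorithm 1 in exact arithmetic returns a strictly feasible primal-dual pair with gap at most $\varepsilon$. It uses*

$$O\Big(n\ln\frac{2G_0}{\varepsilon}+\psi_0+m\ln m\Big) \tag{4.12}$$

*simplex operations, with an absolute implied constant. Its other arithmetic is $O(n)$ times (4.12). Besides the data and the factorization of one base, it stores $O(n)$ numbers.*

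**Proof.** Two cases are considered in each iteration.

Case 1. A pivot is made. The point is unchanged, so (3.1) and (4.1) show that $\Psi$ decreases by more than $\ln2$.

Case 2. No pivot is made. By Propositions 4.3 and 4.2, the new point is interior and $\Psi$ decreases by at least $\gamma$.

If the gap still exceeds $\varepsilon$ after $k$ iterations, Lemma 4.1 gives

$$k\gamma\le\tfrac52n\ln(G_0/\varepsilon)+E .$$

An iteration computes the two points $t(p)$ and $t(\tilde p)$, one row and one column, and makes at most one pivot. This amounts to at most $13$ simplex operations and $O(n)$ other arithmetic, on a constant number of vectors. Adding the cost in Lemma 3.1 gives (4.12). □

The proof uses only the decrease of $\Psi$. Any other update of the interior point or the base may therefore be inserted, provided that it does not increase $\Psi$, and the bound on the iterations of Algorithm 1 still holds. Examples are a feasible Newton step computed with an incomplete Cholesky preconditioner, or a sparser base obtained from the ordering in [7].

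### 4.5 Exact solution of problems with integer data

No interior point needs to be supplied in the next result.

**Theorem 4.2.** *Let $A,b,c$ be integer, and suppose that (P) has an optimal solution. Suppose that a base is given, together with an integer $\Gamma\ge n$ that bounds the absolute values of all subdeterminants of*

$$\begin{pmatrix}A&b\\c^T&0\end{pmatrix}.$$

*Put $L=\log_2\Gamma$. An optimal solution of (P) can be found with $O(nL)$ simplex operations on $A$ bordered by one row and two columns, and $O(n^2L)$ other arithmetic. The vectors used have entries of $O(L)$ bits, and $O(n)$ such entries are stored.*

**Proof.** *Initialization.* Let $M=4\Gamma^4$. Use the standard artificial problem, see [15]:

$$\min\ c^Tx+Mx_a\quad\text{s.t.}\quad Ax+(b-Ae)x_a=b,\quad (e-c)^Tx+x_s=M,\quad x,x_a,x_s\ge0 .$$

Take $x=e$, $x_a=1$ and $x_s=M-(e-c)^Te\in[M/2,3M/2]$. The dual vector $(0,-1)$ has slacks $(e,M,1)$. This gives an interior point with all components at least $1$, with $G_0\le3M$ and $\psi_0=O(nL)$. The given base together with the column of $x_s$ is a base of the new problem.

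An optimal basic pair $(x^*,y^*)$ of (P) and (D) has entries of absolute value at most $\Gamma$. Hence $(e-c)^Tx^*<M$ and $(b-Ae)^Ty^*<M$. It therefore extends to an optimal pair of the artificial problem in which $x_a=0$ and the dual slack of $x_a$ is positive. By complementary slackness, every optimal solution of the artificial problem has $x_a=0$ and solves (P).

*Termination.* Expansion along the added row and column bounds the subdeterminants of the new constraint matrix by

$$(m+1)(2\Gamma)(n+1)\Gamma\le M .$$

Distinct objective values of vertices thus differ by at least $M^{-2}$. Run Algorithm 1 with $\varepsilon=1/(2M^2)$. By Theorem 4.1 this takes $O(nL)$ operations.

Then move to a vertex in the usual way. Choose a positive nonbasic variable. Decrease it if its reduced cost is nonnegative and increase it otherwise, adjusting the basic variables, until some variable blocks the move. One does, since the problem is bounded. Pivot if the blocking variable is basic.

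Each such move costs $O(1)$ operations, does not increase the objective, and reduces the number of positive nonbasic variables. After $O(n)$ moves a vertex is reached whose value is within $\varepsilon$ of the optimum. This vertex is optimal.

*Precision.* Let $n'=n+2$ and $\lambda=\gamma\varepsilon/(28n'G_0)$. After each iteration that leaves the gap above $\varepsilon$, replace $p$ by $(1-\lambda)p+\lambda p^0$. The gap is multiplied by at most $1+\lambda G_0/\varepsilon$, and each component by at least $1-\lambda$. By (4.2), $\Psi$ increases by at most

$$3n'\lambda G_0/\varepsilon+4n'\lambda\le\gamma/4 .$$

All components are now at least $\lambda=2^{-O(L)}$. As long as $\Psi\le\Psi_0$, Lemma 4.1 gives $G\le2^{O(L)}$, and then (2.2) bounds all components by $2^{O(L)}$. The entries of $T$ have absolute value at most $M$.

Represent every point of $\mathscr F$ used in an iteration by its free components, rounded to multiples of $2^{-\lceil CL\rceil}$, where $C$ is a constant. The represented points satisfy the equations exactly, and their other components are fractions with $O(L)$ bits.

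For fixed $h$, the quantities $\sigma$, $d$, $\tilde p$, $\tilde d$, $\xi$, $\zeta$, $p^+$ and $\Psi$ are obtained from $p$ by a bounded number of maps. On the ranges just described, these maps have Lipschitz constants $2^{O(L)}$. Their errors within one iteration are therefore at most $2^{O(L)-CL}$, where the implied constant does not depend on $C$.

For a large enough absolute constant $C$, the following hold.

- A power of two satisfying (4.6) can be selected, because the endpoints of that interval have ratio greater than $2$.
- The selected indexes attain $\|\xi_{\mathscr B}\|_\infty$ and $\|\zeta_{\mathscr N}\|_\infty$ up to an error $2^{O(L)-CL}$. Since $\|d\|_p\ge1/8$, its effect on Proposition 4.3 is absorbed by the margin between $0.24$ and $1/4$.
- Rounding increases the final value of $\Psi$ in the iteration by at most $\gamma/4$.

The test $W_{ij}^2>4$ is made exactly. Thus each iteration still decreases $\Psi$ by at least $\gamma/2$. This preserves $\Psi\le\Psi_0$ and the bound $O(nL)$. □

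## 5 LOWER BOUND AND COMPARISON

The next theorem shows that a linear number of operations is necessary, even with unlimited memory. Its proof is an adversary argument of the kind introduced in [18]. A related lower bound for linear regression is proved in [3].

**Theorem 5.1.** *Let $k=\min\{m,n-m\}\ge5$. Consider the problems with $A=(I\ \ T)$, $b=Ae$ and $c=e$, started at the central point $x^0=z^0=e$ with the base $I$. Suppose that a deterministic method accesses $A$ only through simplex operations, and always returns a feasible pair with gap at most $G_0/2$. Then, for some real matrix $T$, it uses at least $k-4$ operations.*

**Proof.** Each simplex operation can be simulated with at most one product by $T$ or $T^T$. Indeed, a pivot needs only the entering column, and a solve uses only columns already known.

Count $Te$, which determines $b$, as one more product. For the output $(x,z)$, count also $Tx_{\mathscr N}$ and $T^T(z_{\mathscr B}-e)$, where $\mathscr B$ is the initial base. A method that uses at most $k-5$ operations thus makes at most $k-2$ products.

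Start with $T=0$. Let $\mathscr U$ and $\mathscr V$ be the spans of the vectors multiplied so far by $T$ and by $T^T$. The adversary maintains, for some $\rho<1/7$,

$$|e^Tu|+|e^TTu|\le\rho\|Tu\|_2\quad(u\in\mathscr U),\qquad |e^Tv|+|e^TT^Tv|\le\rho\|T^Tv\|_2\quad(v\in\mathscr V). \tag{5.1}$$

Suppose that a query enlarges $\mathscr U$ to $\mathscr U'=\mathscr U+\mathbb Ru'$, where $u'$ is a unit vector orthogonal to $\mathscr U$. Choose a unit vector $g\in\mathbb R^m$ orthogonal to $e$, to $\mathscr V$ and to $T\mathscr U'$. This imposes at most $k-1$ conditions, so $g$ exists. Before answering, replace $T$ by

$$T'=T+\tau g\,u'^T .$$

All previous answers are preserved, and so is the second inequality in (5.1).

For $u=u_0+au'$ with $u_0\in\mathscr U$, one has $\|T'u\|_2^2=\|Tu\|_2^2+a^2\tau^2$. Therefore

$$|a|\le\frac{\|T'u\|_2}{\tau},\qquad \|Tu_0\|_2\le\Big(1+\frac{\|Tu'\|_2}{\tau}\Big)\|T'u\|_2 .$$

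Since $e^TT'u=e^TTu$, the first inequality in (5.1) holds for $T'$ on $\mathscr U'$ with constant $\rho+O(1/\tau)$. This is below $1/7$ for large $\tau$. Queries that enlarge $\mathscr V$ are treated symmetrically.

At the end put $\Delta x=x-e$ and $\Delta z=z-e$. Then $\Delta x_{\mathscr N}\in\mathscr U$ and $\Delta z_{\mathscr B}\in\mathscr V$. The gap of the output is

$$G=n+e^T\Delta x+e^T\Delta z\le n/2 .$$

By (2.2), $\|x\|_1+\|z\|_1\le3n/2$, so $\|\Delta x\|_1+\|\Delta z\|_1\le7n/2$. Now (2.3) and (5.1) give

$$\frac n2\le|e^T\Delta x|+|e^T\Delta z|\le\rho\big(\|\Delta x_{\mathscr B}\|_2+\|\Delta z_{\mathscr N}\|_2\big)\le\frac72\rho n<\frac n2,$$

which is a contradiction. □

For $n=2m$, Theorems 4.1 and 5.1 determine the worst-case deterministic cost of halving the gap from a central point up to a factor $O(\ln m)$. Theorem 5.1 does not show that this cost must be paid again for every further bit.

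Table 1 compares Theorem 4.1 with the bounds obtained by multiplying the $O(\sqrt n)$ Newton systems per bit by standard estimates for the CGM. It assumes $n=O(m)$ and exact arithmetic, and omits initial terms. Here $K$ is the largest number of nonzero entries in a column, $\chi=\max_B\|B^{-1}A\|_2$, and $\tilde O$ hides logarithmic factors.

Table 1: Simplex operations per bit, with $O(n)$ additional storage.

| Approach | Operations per bit | Choice of the bases |
|---|---|---|
| CGM run to termination | $O(n^{3/2})$ | not needed |
| CGM with the ordered base of [7] | $\tilde O(nK\chi)$ | not counted |
| CGM with a maximum volume base [20] and the trace argument of [22] | $\tilde O(n^{7/6})$ | not counted |
| Algorithm 1 | $O(n)$ | counted |

If each simplex operation costs at most $S$ arithmetic operations, Algorithm 1 costs $O(n(S+n))$ per bit. For dense matrices this is $O(mn^2)$, within the classical bound $O(n^3)$ of [24]. When the bases visited can be solved with and updated in time proportional to the size of $A$, the cost is $O(n(\operatorname{nnz}(A)+n))$ per bit. The theorems do not guarantee that these bases have sparse factors.

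## 6 CONCLUSIONS

The determinant of the Splitting preconditioner can be used as a measure of progress. When it is included in the potential, each iteration gains a constant, either by moving the point or by exchanging one column. This removes the inner iterations of the CGM and gives a proved rule for when and how to change the base. After an additive initial term, $O(n)$ simplex operations per bit suffice for every constraint matrix.

The constants were not optimized, and no numerical experiments were made. For $n$ much larger than $m^{3/2}$, the method of Lee and Sidford [14] with the CGM uses fewer operations, namely $\tilde O(m^{3/2})$ per bit. Whether $n$ can be replaced by $\tilde O(m)$ in Theorem 4.1 is not settled here.

**RESUMO.** Apresenta-se um método determinístico de pontos interiores que utiliza apenas operações do método simplex, além de aritmética vetorial e $O(n)$ números de memória adicional. Dados uma base e um ponto primal-dual estritamente factível, o gap é reduzido de $G_0$ a $\varepsilon$, em aritmética exata, com $O(n\ln(2G_0/\varepsilon)+\psi_0+m\ln m)$ operações, em que $\psi_0$ mede a centralidade inicial. A análise inclui o determinante do precondicionador Separador na função potencial.

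**Palavras-chave:** Método de Pontos Interiores, precondicionador Separador, redução de potencial.
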